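# Learning from Concealed Labels: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Concealed labels let a multi-class classifier be trained although nobody ever reports a sensitive class. Li et al. showed that the supervised risk can be recovered exactly from such data, and they stated an estimation error bound for the resulting classifier. We prove both results more simply. Once the answer "none" is renamed as the sensitive class, the annotation process is a two-point mixture, and the risk identity follows by taking one expectation. The empirical risk becomes a single i.i.d. average, and one application of McDiarmid's inequality gives a three-term bound that implies the published six-term bound. The published bound needs a corrected normalization and a constant that bounds the whole multi-class loss. Two examples show that it is false otherwise.

## 1 Introduction

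People are often unwilling to disclose labels such as a disease or a habit. To collect data in this situation, Li, Wei, Ying, Sun and Xu [1] proposed *concealed labels*. The annotator sees $L$ of the $K$ insensitive labels, chosen at random. The annotator reports the true label if it is among them and answers "none" otherwise.

The main theorem of [1], their Theorem 3, expresses the supervised risk through the distribution of these answers. Its proof first reconstructs every class posterior. The sensitive class needs a separate calculation, which splits a joint probability into four parts and sums over the sampled label sets. The accompanying error bound, their Theorem 5, is assembled from three uniform deviation bounds.

Both arguments treat "none" separately from the labels. We treat it as a possibly false report of the sensitive label, which removes the need for these decompositions. This note makes three contributions.

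1. We prove the risk identity in full generality from one mixture equation. The proof uses no class posteriors, label sets or matrix inverse.
2. We prove the error bound with one concentration inequality and no union bound. The result has three terms instead of six, and no larger constants.
3. We identify two corrections that the statement of the error bound requires, and show that each is necessary.

Section 2 discusses earlier work. Section 3 presents the two theorems, which keep the numbers they have in [1]. Section 4 gives the examples, and Section 5 concludes.

## 2 Related work

The ideas used here come from two areas.

### 2.1 Privacy labels learning

Protecting a respondent by randomizing the answer goes back to Warner [2]. The mixture below is the forced-response variant of his design, in which one tells the truth with a known probability and otherwise gives a prescribed answer.

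Unbiased losses for noisy labels were developed by Natarajan et al. [3]. Van Rooyen and Williamson [4] and Chiang and Sugiyama [5] construct them for general corruptions from a left inverse of the transition matrix. That method would also yield Theorem 3, after inverting a matrix of order $K+1$. Our proof solves one scalar equation.

We follow [3] in applying a single concentration argument to the corrected loss. Used directly, that argument puts a factor $(2K-L)/L$ in front of the Rademacher complexity. The bound of [1] has no such factor, and Lemma 4 is the step that avoids it.

For the related setting of label-subset queries, Su et al. [6] condition on the responses and bound each response group separately. Their group probabilities are known constants, whereas here the probability of "none" is unknown.

### 2.2 Positive and unlabeled learning

Concealed labels are a multi-class form of one-sample positive and unlabeled learning [7]. The closest earlier calculation is that of Bekker, Robberechts and Davis [8]. They verify the unbiasedness of the binary version of estimator (4) by expanding over the values of the true and observed labels. Coudray et al. [9] bound its excess risk for the zero-one loss and VC classes. Mielniczuk and Wawrzeńczyk [10] stress that the empirical risk must match the sampling scheme, an issue that also arises in Section 4.1. We claim no novelty for the estimator or for the principle of debiasing a mixture.

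## 3 Methodology

We recall the model, prove the risk identity, and then bound the estimation error.

### 3.1 Problem setup

An instance $x$ has a true label $y\in\mathcal Y=\{1,\dots,K,cl\}$, where $cl$ is the sensitive class. The learner observes $x$ and an answer $s\in\{1,\dots,K,s_{none}\}$. For $1\le L\le K$, put
$$p=\frac LK,\qquad \beta=\frac{K-L}{L}=\frac{1-p}{p}.$$

**Definition 1** (Concealed labels assumption [1]). We have $P(s=s_{none}\mid x,y=cl)=1$ and, for $1\le i\le K$,
$$P(s\notin\{i,s_{none}\}\mid x,y=i)=0,\qquad P(s=s_{none}\mid x,y=i)=1-p.$$

For a classifier $f$ and any nonnegative loss $\mathcal L$, write $\ell_f(x,k)=\mathcal L(f(x),k)$. The supervised risk is $R_m(f)=\mathbb E\,\ell_f(x,y)$.

**Definition 2** (Concealed labels risk [1]).
$$R_{CL}(f)=\frac KL\,\mathbb E\big[\mathbf 1\{s\ne s_{none}\}\,\ell_f(x,s)\big]+\frac KL\,\mathbb E\big[\mathbf 1\{s=s_{none}\}\,\ell_f(x,cl)\big]-\frac{K-L}{L}\,\mathbb E\,\ell_f(x,cl).\tag{1}$$

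The indicators spell out the integrals against the joint measures $P(x,s\ne s_{none})$ and $P(x,s=s_{none})$ in [1]. We take the last term to be finite. Otherwise the second term is also infinite and (1) is undefined.

### 3.2 Unbiased risk estimator

**Theorem 3.** *If Definition 1 holds, then $R_{CL}(f)=R_m(f)$ for every classifier $f$.*

*Proof.* Rename the answer $s_{none}$ as $cl$. Definition 1 then says that, given $(x,y)$, the answer is drawn by taking $y$ with probability $p$ and $cl$ otherwise. This includes $y=cl$, where the two choices coincide. Hence
$$\mathbb E\,\ell_f(x,s)=p\,R_m(f)+(1-p)\,\mathbb E\,\ell_f(x,cl).\tag{2}$$
The first two terms of (1) add up to $p^{-1}\mathbb E\,\ell_f(x,s)$, so solving (2) for $R_m(f)$ gives (1). $\square$

We keep the renaming from now on. Define
$$b_f(x,s)=\ell_f(x,s)-\ell_f(x,cl),\qquad \tilde\ell_f=\ell_f+\beta\,b_f .\tag{3}$$
Then $R_{CL}(f)=\mathbb E\,\tilde\ell_f(x,s)$, and $b_f$ vanishes when $s=cl$. For an i.i.d. sample $(x_j,s_j)_{j=1}^n$, an unbiased estimator of $R_m(f)$ is therefore
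$$\widehat R_{CL}(f)=\frac1n\sum_{j=1}^n\tilde\ell_f(x_j,s_j).\tag{4}$$

This is Eq. (9) of [1] with all three sums divided by $n$. In [1], the first two sums are divided by their group sizes. That version estimates conditional expectations rather than the terms of (1), and its minimizer can be inconsistent (Section 4.1).

### 3.3 Estimation error bound

Let $\mathcal F$ be a class of score vectors $f=(f_k)_{k\in\mathcal Y}$. Let $\phi\ge0$ be $L_\phi$-Lipschitz, and consider the one-versus-rest loss
$$\ell_f(x,k)=\phi(f_k(x))+\gamma\sum_{i\ne k}\phi(-f_i(x)),\qquad 0\le\gamma\le1 .$$
The usual weights are $\gamma=1/K$ and $\gamma=1$. Let $\hat f$ minimize (4) over $\mathcal F$, and let $f^*$ minimize $R_{CL}$ over $\mathcal F$. As usual, these minimizers are assumed to exist and suprema to be measurable.

For a scalar class $\mathcal G$, let
$$\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{j=1}^m\sigma_jg(z_j),$$
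where the $z_j$ are i.i.d. and the $\sigma_j$ are independent uniform signs. No convention for vector classes is fixed in [1]. We use $\mathfrak R_m(\mathcal F)=\sum_k\mathfrak R_m(\{f_k:f\in\mathcal F\})$, and a remark in Appendix B treats the other common choice.

Let $n_s$ be the number of indices with $s_j\ne cl$, and put $n_{none}=n-n_s$ and $n_c=n$. As in [1], the complexities $\mathfrak R_{n_s}$, $\mathfrak R_{n_{none}}$ and $\mathfrak R_{n_c}$ refer to sampling given $s\ne cl$, given $s=cl$, and unconditionally. A term indexed by an empty group is read as $+\infty$.

The count $n_s$ is random, and the following elementary lemma accounts for this.

**Lemma 4.** *Let $\mathcal B$ be a class of functions with values in $[-C,C]$. Put $r_m=\mathfrak R_m(\mathcal B)$ for $m\geq 1$ and $r_0=C$. For $\mu>0$, the function $h(m)=m\,r_m-(m-\mu)\,r_{\lceil\mu\rceil}$ satisfies*
$$h(m)\le\mu\,r_m\quad\text{and}\quad|h(m+1)-h(m)|\le C\qquad(m=0,1,\dots).$$

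Appendix A contains the proof. The lemma leads to the following bound.

**Theorem 5.** *Suppose that Definition 1 holds and that $\ell_f\le C$ for all $f\in\mathcal F$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$R_{CL}(\hat f)-R_{CL}(f^*)\le 2L_\phi\mathfrak R_{n_c}(\mathcal F)+4\Big(1-\frac LK\Big)L_\phi\mathfrak R_{n_s}(\mathcal F)+2C\,\frac{2K-L}{L}\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{5}$$
*In particular, whenever $C\le2C_\phi$, the bound stated in [1] holds with the same probability:*
$$\begin{aligned}R_{CL}(\hat f)-R_{CL}(f^*)\le{}&4L_\phi\big(\mathfrak R_{n_s}(\mathcal F)+\mathfrak R_{n_{none}}(\mathcal F)+\mathfrak R_{n_c}(\mathcal F)\big)\\&+\frac{4C_\phi}{L}\sqrt{\frac{\ln(2/\delta)}2}\left(\frac K{\sqrt{n_s}}+\frac{K-L}{\sqrt{n_{none}}}+\frac K{\sqrt{n_c}}\right).\end{aligned}\tag{6}$$

Appendix B contains the proof. In [1], $C_\phi$ is introduced as a bound on $\phi$ and then used, in the bounded-difference step, as a bound on the whole loss. The condition $C\le2C_\phi$ covers the second meaning for every $\gamma$. It also covers the first meaning for $\gamma=1/K$. For $\gamma=1$ and $C_\phi=\sup\phi$, inequality (5) holds with $C=(K+1)C_\phi$, but (6) can fail (Section 4.2).

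By Theorem 3, the left side of (5) is the excess supervised risk. If $\mathfrak R_m(\mathcal F)=O(m^{-1/2})$, it converges at the parametric rate.

## 4 Examples

The two examples show that the corrections above are necessary. The proofs do not depend on them. Both use $\phi(z)=\min\{1,\max\{0,(1-z)/2\}\}$, with $C_\phi=1$ and $L_\phi=1/2$.

### 4.1 Issue of normalization

Let $L<K$ and $\gamma=1/K$. Let $x$ be constant, with $P(y=1)=1/4$ and $P(y=cl)=3/4$. Take $\mathcal F=\{f^1,f^{cl}\}$, where $f^i$ has coordinate $i$ equal to $1$ and all others equal to $-1$. Then $\ell_{f^i}(x,k)=(1+\gamma)\mathbf 1\{k\ne i\}$.

Once both groups are nonempty, Eq. (9) of [1] equals $\frac KL\ell_f(x,1)+\ell_f(x,cl)$. Its minimizer is $f^1$, whose excess risk is $(1+\gamma)/2$. The right side of (6) tends to zero almost surely, so (6) fails for that estimator.

### 4.2 Size of the loss

Let $K=L=61$ and $\gamma=1$. Let $x\in\{-1,1\}$ have mean $1/3$, and let $y$ be uniform on $\{1,cl\}$ and independent of $x$. Take $\mathcal F=\{f^+,f^-\}$, where $f^\pm_k(x)=\pm x$ for $2\le k\le61$ and the other two coordinates are zero. The losses are $31\pm30x$, so $f^+$ has excess risk $20$. Also $\mathfrak R_m(\mathcal F)\le60/\sqrt m$.

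Take $n=2500$ and $\delta=2e^{-2n}$. With probability at least $6^{-n}>\delta$, every $x_j$ equals $-1$ and $n_s=n/2$. On this event either normalization selects $f^+$, while the right side of (6) is at most
$$120\Big(\frac2{\sqrt{1250}}+\frac1{50}\Big)+4\sqrt2+4<19 .$$

## 5 Conclusion

Reading "none" as the sensitive class turns concealed labels into a two-point mixture. The main theorem of Li et al. is the expectation of the loss under that mixture. Their error bound, with the two necessary corrections, follows from one concentration inequality for one empirical average.

## Appendix A. Proof of Lemma 4

An average of $m+1$ numbers is the mean of its leave-one-out averages, and a supremum of means is at most the mean of the suprema. Together with $r_1\le C$, this gives $r_{m+1}\le r_m\le C$. Moving the expectation over the last sign inside the supremum gives $(m+1)r_{m+1}\ge m\,r_m$. Therefore
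$$0\le(m+1)r_{m+1}-m\,r_m\le r_{m+1}\le C .$$
Each increment of $h$ is thus a difference of two numbers in $[0,C]$. Finally,
$$h(m)-\mu\,r_m=(m-\mu)\big(r_m-r_{\lceil\mu\rceil}\big)\le0,$$
because $r_m$ is nonincreasing. This last step is the usual device behind Chebyshev's association inequality. $\square$

## Appendix B. Proof of Theorem 5

We use the same three textbook facts as [1]; see [11].

* **Symmetrization.** For i.i.d. $z_j$, we have $\mathbb E\sup_{g\in\mathcal G}\big(\mathbb Eg-\frac1n\sum_jg(z_j)\big)\le2\mathfrak R_n(\mathcal G)$.
* **McDiarmid's inequality.** Suppose $W$ is a function of $n$ independent variables and changes by at most $D/n$ when one is replaced. Then $W\le\mathbb EW+D\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$.
* **Contraction.** If $T\subset\mathbb R^m$ and each $\psi_j:\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz, then $\mathbb E\sup_{t\in T}\sum_j\sigma_j\psi_j(t_j)\le\lambda\,\mathbb E\sup_{t\in T}\sum_j\sigma_jt_j$.

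*Proof.* Put $\mu=\mathbb E\,n_s\le pn$. If $\mu=0$, then $n_s=0$ and the claim is vacuous. Otherwise take $r_m$ and $h$ from Lemma 4, applied to $\{b_f\}$ under the law of $(x,s)$ given $s\ne cl$. Note that $\mathbb E\,h(n_s)=\mathbb E[n_sr_{n_s}]$. With $g_f=\tilde\ell_f-\tilde\ell_{f^*}$, define
$$Z=\sup_{f\in\mathcal F}\Big(\mathbb E\,g_f-\frac1n\sum_jg_f(x_j,s_j)\Big),\qquad W=Z-\frac{2\beta}n\,h(n_s).$$
Since $\hat f$ minimizes (4), its excess risk is at most $Z$.

*Mean.* The terms involving $f^*$ contribute zero to $\mathbb EZ$. Symmetrization and (3) give
$$\mathbb EZ\le2\mathfrak R_n(\{\ell_f\})+\frac{2\beta}n\,\mathbb E\sup_f\sum_{j:\,s_j\ne cl}\sigma_jb_f(x_j,s_j).$$
Given the set $\{j:s_j\ne cl\}$, the observations it indexes are i.i.d. from the conditional law. The last expectation is therefore $\mathbb E[n_sr_{n_s}]$, and so $\mathbb EW\le2\mathfrak R_n(\{\ell_f\})$.

*Concentration.* We have $|g_f|\le(1+2\beta)C$ everywhere, and $|g_f|\le C$ when $s=cl$. Replace one observation. If $n_s$ stays the same, $nW$ changes by at most $2(1+2\beta)C$. If $n_s$ changes, either the old or the new observation has $s=cl$. Then $nW$ changes by at most $(1+2\beta)C+C+2\beta C$, which is the same number.

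Apply McDiarmid's inequality to $W$, and use $h(n_s)\le pn\,r_{n_s}$ and $\beta p=1-p$. With probability at least $1-\delta$,
$$Z\le2\mathfrak R_n(\{\ell_f\})+2(1-p)\,r_{n_s}+2(1+2\beta)C\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{7}$$

*Contraction.* For fixed $s$, the loss $\ell_f(x,s)$ is a sum over $k$ of $L_\phi$-Lipschitz functions of $f_k(x)$. The same holds for $b_f$ with constant $2L_\phi$. Contracting each coordinate gives
$$\mathfrak R_n(\{\ell_f\})\le L_\phi\mathfrak R_{n_c}(\mathcal F),\qquad r_{n_s}\le2L_\phi\mathfrak R_{n_s}(\mathcal F).$$
Since $1+2\beta=(2K-L)/L$, this proves (5). Inequality (6) follows from $2C\le4C_\phi$, $2K-L=(K-L)+K$ and $n_{none}\le n_c=n$. $\square$

**Remark.** For $\gamma=1/K$, inequality (6) also holds with the smaller complexity $\mathfrak R_m(\mathcal F)=\frac1m\mathbb E\sup_f\sum_{j,k}\sigma_{jk}f_k(x_j)$. Maurer [12] shows that
$$\mathbb E\sup_f\sum_j\sigma_j\psi_j(f(x_j))\le\sqrt2\,\lambda\,\mathbb E\sup_f\sum_{j,k}\sigma_{jk}f_k(x_j)$$
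when each $\psi_j$ is $\lambda$-Lipschitz in the Euclidean norm. For $\ell_f$ we may take $\lambda=\sqrt2L_\phi$, and for $b_f$ we may take $\lambda=\sqrt2(1+1/K)L_\phi$. Insert these in (7) and use $(1-p)(1+1/K)\le1$.
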